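# A Note on the Near-Convexity of the Deletion Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C(d)$ be the capacity of the binary channel that deletes each bit independently with probability $d$. Dalai conjectured that $C$ is convex. Rahmati and Duman proved the convexity inequality at $d=\lambda d_1+(1-\lambda)d_2$ up to an entropy penalty, which vanishes for $d_2=1$ but not as $d_2-d_1\to0$. We improve their theorem in three ways. First, no penalty is needed when $d_1=0$; equivalently, $(1-C(d))/d$ is nonincreasing. Second, for all parameters the penalty can be replaced by an explicit one that is at most a quarter as large. Third, for fixed $d,\lambda\in(0,1)$ it can be replaced by $O(\delta^2\log^3(1/\delta))$ as $\delta=d_2-d_1\to0$. The last bound extends to mixtures of memoryless synchronization error channels with finite alphabets and bounded output lengths, and in that class the exponent $2$ is optimal. We deduce that $C$ has one-sided derivatives and no concave corner in $(0,1)$. We also deduce that, for each $\epsilon\in(0,1)$ and all sufficiently small $d$, the convexity inequality holds exactly whenever $\delta\ge d^{2-\epsilon}$. The full conjecture remains open.

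## I. Introduction

The i.i.d. deletion channel is a basic model of lost synchronization. Each input bit is removed with probability $d$, and the receiver sees the surviving bits in order but not their positions. By Dobrushin's theorem [1], the capacity is $C(d)=\lim_n C_n(d)$, where $nC_n(d)$ is the maximum of $I(X;Y)$ over inputs of length $n$. Moreover,

$$C(d)\le C_n(d)\le C(d)+\frac{\log(n+1)}{n},\tag{1}$$

see [2] and [3, Lemma 1]. Here $\log$ has base $2$, and $h$ will denote the binary entropy function.

No formula for $C(d)$ is known. Lower bounds were obtained in [4], [5], upper bounds in [2], [5]–[8], and an expansion at $d=0$ in [9]. Recently, Papailiopoulos [10] gave a computer-assisted approximation with error below $0.0095$ for every $d$.

Less is known about the shape of the curve. Dalai [3] proved that $C$ is continuous and conjectured that it is convex. To discuss the conjecture, let

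$$0\le d_1<d_2\le1,\qquad 0<\lambda<1,\qquad d=\lambda d_1+(1-\lambda)d_2,\qquad \delta=d_2-d_1,$$

$$\Delta=C(d)-\lambda C(d_1)-(1-\lambda)C(d_2).$$

Convexity means $\Delta\le0$. The main theorem of Rahmati and Duman [11] is

$$\Delta\le P:=(1-d)\,h(\theta),\qquad \theta=\frac{\lambda(1-d_1)}{1-d}.\tag{2}$$

For $d_2=1$ we have $P=0$, and therefore

$$C(d)/(1-d)\ \text{ is nonincreasing on }[0,1).\tag{3}$$

Fact (3) turns a bound at one point into a bound on an interval. The resulting estimates for large $d$ have gone from $0.4143(1-d)$ in [11] to $0.3745(1-d)$ in [5], $0.3578(1-d)$ in [7], $(1-d)/4$ in [8], and lower still in [10]. Aghajan and Duman [12] obtain (3) from a composition principle for repetition channels. To our knowledge, however, the penalty in (2) has not been reduced. It does not tend to zero with $\delta$, and numerical enclosures determine $\Delta$ only up to their width.

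We prove the convexity inequality at the other endpoint, $d_1=0$. This is the case that Cheraghchi [6] needed as a hypothesis for his closed-form bound at $d<1/2$. Combined with (3), it reduces the penalty in (2) by a factor of at least four for all parameters. By a separate argument, we obtain a penalty that is quadratic in $\delta$ up to logarithms. A penalty $o(\delta^2)$ at every $d$ would already imply convexity, by Schwarz's criterion on symmetric second derivatives. Thus the exponent cannot be raised without settling the conjecture.

Section II contains the main theorem and its proof. Section III treats other channels, Section IV derives consequences for $C$, and Section V concludes. Two computations with the binomial distribution are deferred to the Appendix.

## II. Main Theorem

**Theorem 1.** *With the notation above and $v=d(1-d)$, the following hold.*

*(a) If $d_1=0$, then $\Delta\le0$. Equivalently, $(1-C(d))/d$ is nonincreasing on $(0,1]$.*

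*(b) Let $\alpha=\lambda(1-d_1/d)$, $\beta=(1-\lambda)(1-d_2)$ and $\gamma=C(d_1)/(1-d_1)$. Then*

$$\Delta\le\min\{\alpha(1-\gamma),\ \beta\gamma\}\le\frac{\alpha\beta}{\alpha+\beta}\le\frac P4 .$$

*(c) For an absolute constant $c$,*

$$\Delta\le c\,\frac{\lambda(1-\lambda)\,\delta^2}{v}\,\log^3\frac1{\lambda(1-\lambda)\,\delta v}.$$

*Proof.* We use two lemmas proved below. Lemma 1 says that, at deletion probability $t$, the ratio $H_t(Y\mid X=x)/t$ is nonincreasing in $t$ for every word $x$. Lemma 2 gives an approximate supporting line to $C$ at each interior point.

(a) Fix an input $X$ of length $n$ and let $M=|Y|$. A uniform input has output law $U_t(y)=\Pr\{M=|y|\}\,2^{-|y|}$. The relative entropy of the law of $Y$ with respect to $U_t$ is therefore

$$D(t)=H_t(M)+n(1-t)-H_t(Y).$$

Raising $t$ amounts to passing both laws through one more deletion channel. Hence the nonnegative function $D$ is nonincreasing. By Lemma 1,

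$$\frac{n-I_t(X;Y)+H_t(M)}{t}=n+\frac{D(t)}t+\frac{H_t(Y\mid X)}t$$

is nonincreasing as well. Choose $X$ to attain $C_n(d)$, and compare $t=d_2$ with $t=d$. This gives

$$\frac{n-nC_n(d_2)}{d_2}\le\frac{n-nC_n(d)+\log(n+1)}{d}.$$

Dividing by $n$ and letting $n\to\infty$ proves the monotonicity. Since $C(0)=1$, it is equivalent to $\Delta\le0$ for $d_1=0$.

(b) By (3), $C(d)\le(1-d)\gamma$. Together with $C(d_2)\ge0$, this gives

$$\Delta\le(1-d)\gamma-\lambda(1-d_1)\gamma=\beta\gamma.$$

By (a), $1-C(d_2)\le(d_2/d)(1-C(d))$. Hence

$$\begin{aligned}\Delta&=\lambda(1-C(d_1))+(1-\lambda)(1-C(d_2))-(1-C(d))\\&\le\lambda\Big[1-C(d_1)-\frac{d_1}d\big(1-C(d)\big)\Big]\\&\le\lambda\Big[1-(1-d_1)\gamma-\frac{d_1}d\big(1-(1-d)\gamma\big)\Big]=\alpha(1-\gamma).\end{aligned}$$

The average of $\alpha(1-\gamma)$ and $\beta\gamma$ with weights proportional to $\beta$ and $\alpha$ equals $\alpha\beta/(\alpha+\beta)$. Since $\alpha\le(1-d)\theta$ and $\beta=(1-d)(1-\theta)$, this is at most $(1-d)\theta(1-\theta)$. Finally, $h(\theta)\ge4\theta(1-\theta)$.

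(c) Apply Lemma 2 at $t=d_1$ and $t=d_2$, and average with weights $\lambda$ and $1-\lambda$. The linear terms cancel. The claim follows from $d-d_1=(1-\lambda)\delta$ and $d_2-d=\lambda\delta$. ∎

The first lemma starts from the standard expression of the output entropy in terms of numbers of embeddings; see, e.g., [10]. We also use the Margulis–Russo formula: if $S\subseteq\{1,\dots,n\}$ contains each element independently with probability $t$, then

$$t\,\partial_t\,E f(S)=E\sum_{i\in S}\big[f(S)-f(S\setminus\{i\})\big].\tag{4}$$

**Lemma 1.** *Let $x$ be a word over a finite alphabet, and let $\mathcal H(t)$ be the entropy of the output when each letter of $x$ is deleted independently with probability $t$. Then $\mathcal H(t)/t$ is nonincreasing on $(0,1]$.*

*Proof.* Entropies are in nats in this proof. By continuity, it suffices to show $t\mathcal H'(t)\le\mathcal H(t)$ for $0<t<1$.

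Let $n=|x|$, let $S$ be the set of deleted positions, and let $Y=Y(S)$ be the output. For $i\in S$, let $Y^i=Y(S\setminus\{i\})$ be the output with position $i$ restored. Let $e(y)$ be the number of sets that produce $y$. Given $Y=y$, the set $S$ is uniform on these sets. Thus

$$\mathcal H(t)=H(S)-H(S\mid Y),\qquad H(S\mid Y)=E\ln e(Y).$$

Since $t\,\partial_tH(S)-H(S)=n\ln(1-t)$, formula (4) yields

$$t\mathcal H'(t)-\mathcal H(t)=n\ln(1-t)+H(S\mid Y)+T,\qquad T=E\sum_{i\in S}\ln\frac{e(Y^i)}{e(Y)}.\tag{5}$$

We must show that $H(S\mid Y)+T\le-n\ln(1-t)$.

*Step 1: comparison with Poisson variables.* For each word $z$, put $A_z=|\{i\in S:Y^i=z\}|$, and let $A=(A_z)_z$. Let $r(z,y)$ be the number of positions of $z$ whose removal gives $y$.

Consider the pairs $(S,i)$ with $i\in S$, $Y(S)=y$ and $Y^i=z$. Such a pair is specified by a set $S\setminus\{i\}$ that produces $z$, together with one of these $r(z,y)$ positions. Therefore

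$$\mu_z:=E[A_z\mid Y=y]=\frac{r(z,y)\,e(z)}{e(y)}.$$

Conditionally on $Y=y$, the sum defining $T$ thus has mean $\sum_z\mu_z\ln(\mu_z/r(z,y))$, where only words with $\mu_z>0$ are included. Gibbs' inequality, applied against independent Poisson variables with means $\mu_z$, gives

$$H(A\mid Y=y)\le\sum_z\big(\mu_z-\mu_z\ln\mu_z+E[\ln A_z!\mid Y=y]\big).$$

Since $A$ is a function of $S$, we have $H(S\mid Y)-H(A\mid Y)=H(S\mid A,Y)$. Averaging over $y$, we obtain

$$H(S\mid Y)+T\le H(S\mid A,Y)+E\sum_{z:A_z>0}\big[A_z+\ln A_z!-A_z\ln r(z,Y)\big].\tag{6}$$

*Step 2: cells.* Fix a letter $b$. The surviving positions that carry letters other than $b$ cut $x$ into intervals. The set of all positions carrying $b$ in one such interval, if nonempty, is called a *$b$-cell*. As $b$ varies, the cells partition $\{1,\dots,n\}$, and each cell is a union of runs of $x$.

For a cell $Q$, let $L_Q=|Q|$ and $B_Q=|Q\cap S|$. Restoring any deleted position of a $b$-cell $Q$ produces the same word $z$. Namely, the corresponding block of $L_Q-B_Q$ letters $b$ in $Y$, which may be empty, becomes a run of length $L_Q-B_Q+1$ in $z$. Deletions from different runs of a word give different words, so $r(z,Y)=L_Q-B_Q+1$.

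Different cells give different words $z$. Indeed, letter counts identify $b$, and the numbers of $b$'s between successive other letters identify the interval. Hence the sum in (6) equals

$$\sum_Q\big[B_Q+\ln B_Q!-B_Q\ln(L_Q-B_Q+1)\big].\tag{7}$$

*Step 3: the remaining entropy.* We claim that $(A,Y)$ determines the number of deletions in each run of $x$.

Suppose that the $k$-th letter of $Y$ is $a$ and comes from position $i$ of $x$. Let $b\ne a$. A word obtained by inserting $b$ before the $k$-th letter of $Y$ cannot also be obtained by inserting $b$ after it. The sum of $A_z$ over the words of the first kind is therefore the number of deleted $b$'s to the left of $i$. The surviving $b$'s to the left of $i$ are visible in $Y$.

Thus $(A,Y)$ determines how many letters other than $a$ precede position $i$ in $x$. This identifies the run containing $i$, and the claim follows.

Put $\psi(L)=E\ln\binom LB$, where $B\sim\mathrm{Bin}(L,t)$. Given the numbers of deletions in the runs, $S$ is uniform on the compatible sets. The claim therefore gives

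$$H(S\mid A,Y)\le\sum_{\text{runs }R}\psi(|R|)\le E\sum_Q\psi(L_Q).\tag{8}$$

The second inequality holds because cells are unions of runs and $\psi$ is superadditive. Superadditivity follows from $\binom{L+L'}{B+B'}\ge\binom LB\binom{L'}{B'}$.

*Step 4: averaging.* For each letter $b$ separately, condition on which positions carrying other letters are deleted. The $b$-cells are then fixed, and $B_Q\sim\mathrm{Bin}(L_Q,t)$ for each of them. By Lemma 3 of the Appendix, the conditional mean contribution of $Q$ to (7) and (8) together is at most $-L_Q\ln(1-t)$.

The sizes of the $b$-cells add up to the number of $b$'s in $x$. Summing over $b$ bounds the right side of (6) by $-n\ln(1-t)$, as required. ∎

For $0<d<1$, $v=d(1-d)$ and $0<u\le1$, define

$$\omega_d(u)=c\,\frac{u^2}{v}\log^3\frac1{uv},\qquad\omega_d(0)=0,$$

where $c$ is a sufficiently large absolute constant.

**Lemma 2.** *For every $d\in(0,1)$ there is a real number $s(d)$ such that*

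$$C(t)\ge C(d)+s(d)(t-d)-\omega_d(|t-d|)\qquad\text{for all }t\in[0,1].$$

The idea is to halve an optimal input block repeatedly and reveal the cuts to the receiver. Each halving contributes a polynomial in $t$ with nonnegative Bernstein coefficients. Optimality makes this polynomial small at $d$, and it must then be nearly affine around $d$. Splitting a block at a fixed number of deletions is a device from [2] and [5]. The summation over dyadic scales follows Bernstein's proof of the inverse theorems of approximation theory.

*Proof.* Let $N=2^J$, and let $X$ attain $C_N(d)$. For $0\le j\le J$, divide the input positions into consecutive blocks $V$ of length $2^j$. Let $Y_V$ be the output of $X_V$, and set

$$F_j(t)=\frac1N\sum_V I_t(X_V;Y_V),\qquad \varepsilon_j=j\,2^{-j}.$$

By (1),

$$F_J(d)\ge C(d),\qquad F_j(t)\le C(t)+2\varepsilon_{j+1}.\tag{9}$$

*Step 1: one scale.* Let $K$ be the number of deletions in a block $V$ of length $n=2^j$. It is independent of $X$ and determined by $Y_V$. Hence

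$$I_t(X_V;Y_V)=\sum_k\binom nk t^k(1-t)^{n-k}\,i_V(k),$$

where $i_V(k)=I(X_V;Y_V\mid K=k)$ does not depend on $t$.

Couple the outputs with $k$ and $k+1$ deletions by deleting one more random position. Given either output, the other has at most $2n$ possible values. Thus $|i_V(k+1)-i_V(k)|\le\log(2n)$. Differentiating the binomial sum gives, on $[0,1]$,

$$|F_j'|\le j+1,\qquad|F_j''|\le2^{j+1}(j+1).\tag{10}$$

*Step 2: consecutive scales.* Let $V',V''$ be the halves of $V$, with deletion counts $K',K''$. Given $K=k$, the law of $(K',K'')$ does not depend on $t$. Given $(K',K'')$, the two halves pass through independent channels. Revealing both outputs and $K'$ therefore gives

$$i_V(k)\le E\big[i_{V'}(K')+i_{V''}(K'')\mid K=k\big]\le n.$$

It follows that

$$G_j(t):=F_{j-1}(t)-F_j(t)=\sum_k\binom nkt^k(1-t)^{n-k}g_j(k),\qquad0\le g_j(k)\le1.\tag{11}$$

In particular $F_j\ge F_J$, so (9) gives $G_j(d)\le2\varepsilon_j$. Define the decreasing sequence

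$$R_j=\min\Big\{\frac vj,\ \sqrt{\frac v{j2^j}}\Big\}.$$

Lemma 4 of the Appendix shows that, for $j\ge2$ and $|t-d|\le R_j$,

$$|G_j'(d)|\le\frac{30\varepsilon_j}{R_j},\qquad\big|G_j(t)-G_j(d)-G_j'(d)(t-d)\big|\le\frac{90\varepsilon_j}{R_j^2}(t-d)^2.\tag{12}$$

*Step 3: the slope.* Let $m=\lceil\log(1/v)\rceil\ge2$. We have

$$\frac{\varepsilon_j}{R_j}=\max\Big\{\frac{j^2}{2^jv},\ \frac{j^{3/2}}{\sqrt{2^jv}}\Big\}.$$

Replacing $j$ by $j+i$ multiplies this by at most $(1+i)^22^{-i/2}$, which is summable in $i$. Hence, for $m\le\ell\le J$ and an absolute constant $c_1$,

$$|F_\ell'(d)-F_J'(d)|\le c_1\,\frac{\varepsilon_{\ell+1}}{R_{\ell+1}}.\tag{13}$$

The input $X$ depends on $J$, but none of the bounds do. By (10) and the case $\ell=m$ of (13), the sequence $F_J'(d)$ is bounded. Let $s(d)$ be its limit along a subsequence.

*Step 4: summation.* Fix $t\ne d$ and put $u=|t-d|$. Let $\ell$ be the largest $j>m$ with $R_j\ge u$, or let $\ell=m$ if there is none. In either case $R_{\ell+1}<u$.

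For $J\ge\ell$, write $F_\ell=F_m-\sum_{m<j\le\ell}G_j$. Apply (10) to $F_m$, noting that $2^m<2/v$, and apply (12) to each $G_j$. With (9) and $F_\ell(d)\ge C(d)$, we get

$$C(t)\ge C(d)+F_\ell'(d)(t-d)-\frac{2(m+1)}v\,u^2-90u^2\sum_{m<j\le\ell}\frac{\varepsilon_j}{R_j^2}-2\varepsilon_{\ell+1}.$$

Now replace $F'_\ell(d)$ by $F_J'(d)$ using (13). Since $u>R_{\ell+1}$, the resulting error and the term $2\varepsilon_{\ell+1}$ together are at most $(c_1+2)u^2\varepsilon_{\ell+1}/R_{\ell+1}^2$. Furthermore,

$$\sum_{m<j\le\ell+1}\frac{\varepsilon_j}{R_j^2}\le\sum_{m<j\le\ell+1}\frac{j^2+j^32^{m-j}}v\le\frac{2(\ell+1)^3}v.$$

Finally, either $\ell=m$ or $2^\ell\le v/u^2$. In both cases $\ell+1\le2\log(1/(uv))$. Thus

$$C(t)\ge C(d)+F_J'(d)(t-d)-\omega_d(u).$$

Letting $J\to\infty$ along the subsequence completes the proof. ∎

## III. Some Generalizations and Implications

### A. Generalization to Other Synchronization Error Channels

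Let $W_0$ and $W_1$ be memoryless channels with common input and output alphabets of size at most $q$. Each replaces an input letter by a random word of length at most $\kappa$, and the receiver sees the concatenation of these words. Let $C_W(t)=\lim_n\frac1n\max I(X;Y)$ for the channel $(1-t)W_0+tW_1$. This setting covers every line segment of deletion/substitution channels, or of Gallager's insertion/deletion channels.

An early preprint [13] announced that capacity is convex in the channel matrix for memoryless synchronization error channels. The next theorem shows that this fails in general, and that Theorem 1(c) is the correct substitute up to logarithms.

**Theorem 2.** *Lemma 2 and Theorem 1(c) hold for $C_W$, with $c$ depending only on $q$ and $\kappa$. Moreover, there are binary channels $W_0,W_1$ with $\kappa=1$, and a point $t_0\in(0,1)$, such that*

$$C_W(t_0)-\tfrac12C_W(t_0-u)-\tfrac12C_W(t_0+u)\ge0.4\,u^2\qquad\text{for }0<u\le\min\{t_0,1-t_0\}.$$

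*Proof.* Revealing block boundaries shows that the maximal mutual information is subadditive in $n$. Hiding the boundaries between independent input blocks costs at most $\log(\kappa n+1)$ bits per block. So (1) holds with $\log(\kappa n+1)$ in place of $\log(n+1)$.

In the proof of Lemma 2, let $K$ count the uses of $W_1$ in a block, and define $F_j$ using $I(X_V;Y_V\mid K)$. This quantity lies between $I(X_V;Y_V)$ and $I(X_V;Y_V)+\log(n+1)$. Hence (9) holds with a larger constant.

Switching one position from $W_0$ to $W_1$ replaces one output subword of length at most $\kappa$ by another. Hence $|i_V(k+1)-i_V(k)|=O_{q,\kappa}(\log 2n)$. The argument for (11) is unchanged and gives $0\le g_j\le\log q$. After all information quantities are divided by a constant depending on $q$ and $\kappa$, relations (9)–(11) hold as written. The rest of the proof uses nothing else about the channel.

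For the example, let $W_0$ keep every $0$ and delete every $1$, and let $W_1$ do the opposite. Each has only $n+1$ possible outputs at block length $n$, so $C_W(0)=C_W(1)=0$. Their equal mixture is the deletion channel with $d=1/2$, so $C_W(1/2)=C(1/2)>0.1$ by [4].

As an infimum of continuous functions, $C_W$ is upper semicontinuous. Therefore $C_W(t)-0.4\,t(1-t)$ attains its maximum. The maximum is positive, so it is attained at an interior point $t_0$. Comparing the values at $t_0$ and $t_0\pm u$ gives the claim. ∎

### B. Larger Alphabets and More Than Two Channels

Lemma 1 holds over every finite alphabet. The proof of Theorem 1(a), with logarithms to base $q$, therefore shows that $(\log q-C^{(q)}(d))/d$ is nonincreasing, where $C^{(q)}$ is the capacity of the $q$-ary deletion channel.

Lemma 2 also handles any number of component channels. If $d=\sum_i\lambda_id_i\in(0,1)$ is a convex combination, then

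$$C(d)\le\sum_i\lambda_iC(d_i)+\sum_i\lambda_i\,\omega_d(|d_i-d|).$$

This penalty is controlled by the spread of the $d_i$. The corresponding penalty in [11] can grow like the logarithm of their number.

## IV. Improved Bounds on the Deletion Channel Capacity

Fact (3) carries an upper bound toward larger deletion probabilities. Theorem 1(a) carries it toward smaller ones:

$$C(t)\le U\quad\Longrightarrow\quad C(d)\le1-\frac{1-U}{t}\,d\qquad(0<d\le t).$$

For instance, Cheraghchi [6] proved $C(1/2)\le\frac12\log\varphi$, where $\varphi$ is the golden ratio. Assuming convexity, he deduced $C(d)\le1-d\log(4/\varphi)$ for $d<1/2$. That bound is now unconditional. We do not claim a numerical improvement on the enclosure in [10].

For small $d$, the penalty can be dropped unless the interval is very short. No restriction on $\lambda$ is needed.

**Corollary 1.** *For every $\epsilon\in(0,1)$ there is $d_\epsilon>0$ such that $\Delta<0$ whenever $d\le d_\epsilon$ and $\delta\ge d^{2-\epsilon}$.*

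*Proof.* Kanoria and Montanari [9] proved that, for every $\eta>0$ and as $t\to0$,

$$C(t)=f(t)+O(t^{3-\eta}),\qquad f(t)=1+t\log t-A_1t+A_2t^2,$$

where $A_1\approx1.154$ and $A_2\approx1.678$. Take $\eta=\epsilon/2$, and let $\sigma(y,z)=(C(z)-C(y))/(z-y)$. We claim that, for small $d$ and uniformly in admissible $u>0$,

$$\begin{aligned}\sigma(d,d+u)&\ge f'(d)+\tfrac18\min\{u/d,1\}-O(d^{1-\eta}),\\ \sigma(d-u,d)&\le f'(d)-\tfrac18\,u/d+O(d^{1-\eta}).\end{aligned}\tag{14}$$

Since $f''(t)\ge1/t$, the chords of $f$ satisfy these bounds with $\frac14$ in place of $\frac18$ and no error term. Fix a small $\tau>0$ depending on $\eta$, and consider four ranges.

- If $d^2\le u\le d$, the chord slopes of $C$ and $f$ differ by $O(d^{1-\eta})$.
- If $d<u\le\tau$, only the first bound is relevant. The slopes differ by $O(u^{2-\eta})$, which is at most $\frac18$ for small $\tau$.
- If $u>\tau$, then $\sigma(d,d+u)\ge-1/\tau$, whereas $f'(d)\to-\infty$.
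- If $u\le d^2$, then $\omega_d(u)/u=O(d\log^3(1/d))$. The two chord slopes at distance $d^2$ equal $f'(d)+O(d^{1-\eta})$, so Lemma 2 at $t=d\pm d^2$ gives $s(d)=f'(d)+O(d^{1-\eta})$. Lemma 2 at $t=d\pm u$ then gives (14).

Now $\Delta=\lambda(1-\lambda)\,\delta\,[\sigma(d_1,d)-\sigma(d,d_2)]$, and one of $d-d_1$ and $d_2-d$ is at least $d^{2-\epsilon}/2$. By (14), the bracket is at most $-d^{1-\epsilon}/16+O(d^{1-\epsilon/2})$, which is negative for small $d$. ∎

On the whole open interval, $C$ has the first-order regularity that convexity would imply.

**Corollary 2.** *At every $d\in(0,1)$, the one-sided derivatives of $C$ exist, are finite, and satisfy $C'_-(d)\le C'_+(d)$. They are equal outside a countable set.*

*Proof.* Work in a compact subinterval of $(0,1)$ with $d$ in its interior. For $y<z$, Lemma 2 gives

$$s(y)-o(1)\le\sigma(y,z)\le s(z)+o(1),\tag{15}$$

uniformly as $z-y\to0$. Letting $y\downarrow d$ and then $z\downarrow d$ shows that $\limsup_{y\downarrow d}s(y)\le\liminf_{z\downarrow d}s(z)$. Thus $s(d+)$ exists. By (15), it is finite and at least $s(d)$. In the same way, $s(d-)$ exists, is finite, and is at most $s(d)$.

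Taking the same limits in (15), and using the continuity of $C$, gives $C'_\pm(d)=s(d\pm)$. A function with one-sided limits everywhere has only countably many discontinuities. ∎

## V. Conclusions

We have sharpened the Rahmati–Duman inequality between the capacities of three deletion channels. Its penalty can be removed when one component is noiseless, divided by four in all cases, and made quadratic up to logarithms in the distance between the components. Whether $\Delta\le0$ always holds remains open. By Theorem 2, a proof would have to use properties of the deletion channel that general synchronization error channels do not share.

## Appendix: Two Properties of the Binomial Distribution

**Lemma 3.** *Let $L\ge1$, $0<t<1$ and $B\sim\mathrm{Bin}(L,t)$. Then*

$$E\Big[B+\ln B!-B\ln(L-B+1)+\ln\binom LB\Big]\le-L\ln(1-t).$$

*Proof.* Let $Z\sim\mathrm{Bin}(L-1,1-t)$ and $\phi(t)=E\ln(1+Z)$. Then

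$$E[B\ln(L-B+1)]=Lt\,\phi(t),\qquad\partial_tE\ln(L-B)!=-L\phi(t).$$

The left side of the lemma equals

$$\rho(t)=Lt+\ln L!-E\ln(L-B)!-Lt\,\phi(t).$$

Hence $\rho(0)=0$ and $\rho'(t)=L-Lt\,\phi'(t)$. By (4), applied with success probability $1-t$,

$$-(1-t)\phi'(t)=E\big[Z\ln(1+1/Z)\big]\le1,$$

where the term for $Z=0$ is zero. Thus $\rho'(t)\le L/(1-t)$, and integration gives the result. ∎

**Lemma 4.** *Let $j\ge2$, $n=2^j$ and $G(t)=\sum_k\binom nkt^k(1-t)^{n-k}g(k)$ with $0\le g\le1$. If $G(d)\le2\varepsilon_j$, then $G$ satisfies both bounds in (12).*

*Proof.* For complex $\zeta$ with $|\zeta|\le1/j$, put $y=j\operatorname{Re}\zeta+j|\zeta|^2/2$. Then $|y|\le\frac54j|\zeta|\le\frac54$, so

$$|1+\zeta|^j\le e^y\le1+y+y^2\le1+j\operatorname{Re}\zeta+2j^2|\zeta|^2.$$

Let $\xi$ be complex with $|\xi|\le R_j$, and let $K\sim\mathrm{Bin}(n,d)$. Then $G(d+\xi)=E[g(K)\Lambda]$, where

$$\Lambda=\Big(1+\frac\xi d\Big)^K\Big(1-\frac\xi{1-d}\Big)^{n-K}.$$

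Apply the preceding estimate to $\zeta=\xi/d$ and $\zeta=-\xi/(1-d)$. The linear terms cancel, giving

$$E|\Lambda|^j=\Big(d\Big|1+\frac\xi d\Big|^j+(1-d)\Big|1-\frac\xi{1-d}\Big|^j\Big)^n\le\Big(1+\frac{2j^2|\xi|^2}v\Big)^n\le e^{2j}.$$

By Hölder's inequality, together with $0\le g\le1$ and $2\varepsilon_j\ge2^{-j}$,

$$|G(d+\xi)|\le e^2\,G(d)^{1-1/j}\le e^2(2\varepsilon_j)^{1-1/j}\le4e^2\varepsilon_j<30\varepsilon_j.$$

Cauchy's estimate gives $|G'(d)|\le30\varepsilon_j/R_j$. The polynomial $G(d+\xi)-G(d)-G'(d)\xi$ is then bounded by $90\varepsilon_j$ on the disk $|\xi|\le R_j$, and it vanishes to second order at $0$. Dividing it by $\xi^2$ and applying the maximum modulus principle gives the second bound. ∎
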